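# A Short Proof that Parameter-free Sampled Fictitious Play Finds an Optimal Path in a Finite Staged Network

Claude

*Autonomous unpublished manuscript*

Dolinskaya, Epelman, Sisikoglu and Smith showed that, in a finite staged network, parameter-free Sampled Fictitious Play (SFP) reaches the shortest path after finitely many iterations with probability one, both in its draws and in its best replies. We give a short proof whose only probabilistic ingredient is the strong law of large numbers for coin tosses. The proof allows multiple optimal paths, and shows that each of them almost surely appears in a positive fraction of the iterations. The same idea shows that the time to discovery has an exponential tail, with a very small rate that depends on the network.

*Key words*: Sampled Fictitious Play, Dynamic Programming, Coupling

## 1. Introduction

A deterministic dynamic programming (DP) problem with a finite horizon and finitely many states and actions is a shortest path problem in a staged network. Sampled Fictitious Play treats the nodes of this network as players with a common cost. In each iteration, every player samples one of its past decisions, and then responds optimally to the samples of the others. In the parameter-free version of Dolinskaya et al. (2014), no decision is ever forgotten, and the only exploration comes from breaking ties at random. Their main theorem says that the optimal path is nevertheless found in finite time with probability one.

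The difficulty is that the players' histories depend on one another, and that each new entry carries less weight than the one before. In this paper we handle both issues by driving the algorithm with independent uniform random numbers. We then look only at the iterations in which the numbers used along an optimal path are all small. These iterations have positive frequency whatever the histories contain, and the rest of the argument is deterministic.

### 1.1. Related Work and Contributions

Fictitious Play goes back to Brown (1951) and Robinson (1951). Monderer and Shapley (1996) proved its convergence to equilibrium in games of identical interests, and Lambert et al. (2005) did the same for a sampled version with growing sample sizes. Epelman et al. (2011) obtained optimal policies of finite-horizon stochastic DPs from a variant with bounded memory and deliberate sampling errors.

The closest work is Dolinskaya et al. (2014), whose Theorem 1 we reprove. (Our comparisons refer to that working paper; we have not consulted the journal version, Dolinskaya et al. 2016.) Their proof bounds individual and joint conditional probabilities of optimal draws by a simultaneous induction over time windows of doubling length. It then passes to a geometrically spaced subsequence of iterations, compares the discovery time along that subsequence with a geometric random variable, and returns to the full sequence.

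Two ideas in our proof are theirs: optimal actions propagate backward along the optimal path, and random tie-breaking keeps supplying optimal actions to players that are not in play. Generating urn draws from independent uniform variables is also standard (see, e.g., Pemantle 2007, Section 2.1). Our contribution is to combine these ideas so that no conditional probability has to be estimated. The time windows, the recursive bounds, the subsequence and the stochastic comparison all disappear from the proof of the theorem. We use no result of Dolinskaya et al. (2014), and we know of no earlier proof of their theorem along these lines.

## 2. Parameter-Free Sampled Fictitious Play Algorithm

Subsections 2.1 and 2.2 recall the problem and the algorithm. Subsection 2.3 contains the entire proof of the theorem, and subsection 2.4 adds a tail bound.

### 2.1. Notation and problem definition

Let $G$ be a finite directed graph whose nodes $1,\ldots,n+1$ are partitioned into stages $1,\ldots,S+1$. The first stage consists of node $1$, the last consists of node $n+1$, and every arc goes from one stage to the next. Each node $i\le n$ has a nonempty set $\mathcal A_i$ of outgoing arcs, and we put $N=\max_{i\le n}|\mathcal A_i|$. Arcs have arbitrary real costs, and the cost of a path is the sum of the costs of its arcs. A path from $1$ to $n+1$ of least cost is *optimal*.

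Fix an optimal path, which need not be unique. For $s=1,\ldots,S$, let $p_s$ be its node in stage $s$, and let $a_s$ be its arc leaving $p_s$.

### 2.2. Parameter-Free SFP Algorithm

The players are the nodes $i\le n$, and the actions of player $i$ are the arcs in $\mathcal A_i$. When every player has chosen an action, following the chosen arcs from node $1$ gives a path to $n+1$. All players pay the cost of this path, and those lying on it are *in play*. At the start of iteration $k$, player $i$ holds a *history* $H_i^k$, which is a list of $k$ actions.

*Step 0: Initialization.* Each $H_i^1$ consists of one uniformly random element of $\mathcal A_i$. Put $k=1$.

*Step 1: Draw.* Each player $i$ draws one of the $k$ entries of $H_i^k$ uniformly at random.

*Step 2: Best Reply.* Each player finds the actions that minimize the cost when all other players use their draws. It selects one of these *best replies* uniformly at random.

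*Step 3: Update.* Each player $i$ forms $H_i^{k+1}$ by adding its selected reply to $H_i^k$. Increase $k$ by one and return to Step 1.

Within each step, the players randomize independently, given the past. We call an iteration *successful* if, for every $s=1,\ldots,S$, player $p_s$ draws $a_s$ in Step 1 and selects $a_s$ in Step 2. In a successful iteration, both the draws and the replies form the fixed optimal path.

### 2.3. Algorithm Analysis: Discovery of an Optimal Path

We are free to choose how the random choices are generated. Let $u_s^k$ and $v_s^k$, for $1\le s\le S$ and $k\ge1$, be independent and uniform on $(0,1]$. In iteration $k$, player $p_s$ proceeds as follows.

- In Step 1, it lists the entries of its history with all copies of $a_s$ first, and draws entry number $\lceil k u_s^k\rceil$.
- In Step 2, it lists its $r\le N$ best replies, with $a_s$ first if $a_s$ is among them, and selects number $\lceil r v_s^k\rceil$.

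The lists are otherwise ordered by any fixed rule. Step 0 and the remaining players use separate, independent randomness. Each list is determined by earlier choices, and the number that selects from it is independent of those choices and of the other numbers. The choices in each step are therefore uniform and independent given the past, so this process has exactly the law of the algorithm.

Let $x_s^k$ be the fraction of the entries of $H_{p_s}^k$ that equal $a_s$. Call iteration $k$ *$\varepsilon$-lucky* if the $2S$ numbers $u_1^k,v_1^k,\ldots,u_S^k,v_S^k$ are all at most $\varepsilon$. For fixed $\varepsilon\in(0,1]$, iterations are $\varepsilon$-lucky independently of one another, each with probability $\varepsilon^{2S}$.

PROPOSITION 1. *Let $0<\varepsilon\le 1/N$, and let iteration $k$ be $\varepsilon$-lucky.*

*(a) Let $1\le s\le S$. If $x_t^k\ge\varepsilon$ for all $t>s$, then $p_s$ selects the reply $a_s$ in iteration $k$.*

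*(b) If $x_t^k\ge\varepsilon$ for all $t$, then iteration $k$ is successful.*

*Proof.* If $x_t^k\ge\varepsilon$, then $u_t^k\le x_t^k$, so $p_t$ draws one of the first $kx_t^k$ entries of its list, that is, it draws $a_t$. Thus (b) follows from (a), and in (a) every $p_t$ with $t>s$ draws $a_t$.

The action $a_s$ is then a best reply for $p_s$. Indeed, the drawn path up to stage $s$ does not depend on the action of $p_s$. If this path misses $p_s$, all actions of $p_s$ tie. If it reaches $p_s$, then choosing $a_s$ continues it along $a_s,\ldots,a_S$. No continuation from $p_s$ is cheaper, since otherwise the optimal path could be improved.

Finally, $rv_s^k\le N\varepsilon\le1$, so $p_s$ selects the first best reply on its list, which is $a_s$. $\square$

The main result follows by applying Proposition 1 one stage at a time.

THEOREM 1. *In a finite staged network, for any fixed optimal path, with probability one*

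$$\liminf_{K\to\infty}\ \frac1K\,\#\{k\le K:\text{ iteration }k\text{ is successful}\}>0 .$$

*In particular, with probability one, parameter-free SFP draws this path in Step 1 after finitely many iterations, and the replies in Step 2 form this path after finitely many iterations.*

*Proof.* By the strong law of large numbers, with probability one the following holds for every integer $m\ge N$: the $(1/m)$-lucky iterations have limiting frequency $m^{-2S}$. Fix such an outcome. We show, by induction on $s=S,S-1,\ldots,1$, that

$$\ell_s:=\liminf_{k\to\infty}x_s^k>0 .$$

Suppose that $\ell_t>0$ for all $t>s$; for $s=S$ this assumes nothing. Choose $m\ge N$ with $1/m<\ell_t$ for all $t>s$. By Proposition 1(a), every sufficiently late $(1/m)$-lucky iteration adds a copy of $a_s$ to the history of $p_s$. Hence $\ell_s\ge m^{-2S}>0$, which completes the induction.

Now choose $m\ge N$ with $1/m<\ell_t$ for all $t$. By Proposition 1(b), every sufficiently late $(1/m)$-lucky iteration is successful, and these iterations have frequency $m^{-2S}>0$. $\square$

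The last sentence of Theorem 1 contains both assertions of Theorem 1 of Dolinskaya et al. (2014). It also gives their conclusion about the *incumbent*, the cheapest path found so far by drawing or by computing best replies.

COROLLARY 1. *With probability one, the incumbent is optimal from some finite iteration onward.*

*Proof.* An optimal path is eventually drawn, and the cost of the incumbent never increases. $\square$

### 2.4. Algorithm Analysis: Time to Discovery

This subsection is not needed for Theorem 1. It shows that counting lucky iterations over a finite horizon gives a quantitative statement. We use the Chernoff bound in the following form: a binomial random variable with mean $\mu>0$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Mitzenmacher and Upfal 2005, Theorem 4.5).

Define constants $\varepsilon_S>\cdots>\varepsilon_0>0$ and $\delta>0$ by

$$\varepsilon_S=\frac1N,\qquad \varepsilon_{s-1}=\frac{\varepsilon_s^{2S}}{2(S+1)}\quad(s=S,\ldots,1),\qquad \delta=\varepsilon_0^{2S}.$$

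PROPOSITION 2. *Let $T$ be the index of the first successful iteration. For every integer $L\ge1$,*

$$\Pr\bigl(T>(S+1)L\bigr)\le (S+1)\,e^{-\delta L/8}.$$

*In particular, $T$ has finite expectation.*

*Proof.* Divide the first $(S+1)L$ iterations into consecutive blocks of length $L$, named $B_S,B_{S-1},\ldots,B_0$ in order of time. By the Chernoff bound, except with probability at most $(S+1)e^{-\delta L/8}$, each $B_s$ contains more than $\varepsilon_s^{2S}L/2$ iterations that are $\varepsilon_s$-lucky. Suppose that this is so.

We claim, for $s=S,\ldots,1$, that $x_s^k\ge\varepsilon_{s-1}$ throughout the blocks after $B_s$. If the claim holds for all $t>s$, then $x_t^k\ge\varepsilon_{t-1}\ge\varepsilon_s$ throughout $B_s$ for those $t$. By Proposition 1(a), block $B_s$ adds more than $\varepsilon_s^{2S}L/2$ copies of $a_s$ to the history of $p_s$. This history has at most $(S+1)L$ entries in each remaining iteration, so the claim holds for $s$.

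Hence $x_s^k\ge\varepsilon_0$ throughout $B_0$ for every $s\ge1$. This block contains an $\varepsilon_0$-lucky iteration, which is successful by Proposition 1(b). $\square$

Corollary 2 of Dolinskaya et al. (2014) gives a tail bound for the first optimal draw that decays like a small negative power of the number of iterations. Proposition 2 decays exponentially, but $\delta$ is extremely small. It therefore improves on that bound only for very long runs, and it is not a practical estimate of running time.

## 3. Conclusion and Future Work

We proved that, in a finite staged network, parameter-free SFP almost surely draws each optimal path, and returns it as its reply, in a positive fraction of the iterations. The proof consists of one observation about a single iteration and one backward induction, applied to a sequence of coin tosses. It does not assert that the histories concentrate on an optimal path. Nor does it explain why good paths appear within a few iterations in the experiments of Dolinskaya et al. (2014). Identifying networks on which discovery is provably fast is a natural next step.
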